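# Tight Lower Bounds for Fréchet Means: Inductive Means and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the Fréchet mean of $n$ points in a Hadamard space can be approximated by moving along geodesics. Sturm's inductive mean visits the data in random order and has expected squared error at most $\sigma^2/(k+1)$ after $k$ steps, where $\sigma^2$ is the variance. We show that this rate is optimal already for **three points in dimension three**. The lower bound $\sigma^2/(24k+1)$ holds for every order, all step sizes and all nested geodesic averages of earlier points, even with unlimited parallelism. It extends to smooth Hadamard manifolds. We also give three phylogenetic trees whose mean needs $\Omega(1/\varepsilon)$ rounds for accuracy $\varepsilon$. Finally, if exact means of any $m<n$ points are available, we prove that the optimal squared error is $\Theta\big(\frac{n-m}{n}\cdot\frac{\sigma^2}{mk}\big)$. The lower bounds adapt the order-independent drift that Cha, Lee and Yun introduced for shuffling SGD.

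## 1 Introduction

Data such as phylogenetic trees and covariance matrices lie in Hadamard spaces, the complete geodesic spaces of globally nonpositive curvature. The average of points $y_1,\dots,y_n$ in such a space is the *Fréchet mean*

$$x^*=\arg\min_x F(x),\qquad F(x)=\frac1n\sum_{i=1}^n d(x,y_i)^2. \tag{1}$$

A general Hadamard space has no coordinates or exponential map. Its basic operation is to take the point $x\#_t y$ at fraction $t$ of the geodesic from $x$ to $y$.

The standard method for (1) is the *inductive mean* of Sturm (2003). At step $k$ it draws a random data point and moves toward it by the fraction $1/(k+1)$. It needs $O(\varepsilon^{-2})$ steps to come within distance $\varepsilon\sigma$ of $x^*$. It is used in tree space (Bačák, 2014; Miller et al., 2015), where geodesics can be computed in polynomial time (Owen and Provan, 2011).

For a small data set, this rate looks like a cost of sampling. In Euclidean space, visiting each point once gives the exact mean in $n-1$ steps. One could also choose the order adaptively, search for the best step sizes, or average several runs. We therefore ask:

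$$\textit{For a fixed number of points, can any use of geodesics beat the rate of the inductive mean?} \tag{2}$$

### 1.1 Related Work

Rates below refer to $d(\hat x,x^*)^2$, where $\hat x$ is the output. We write $\sigma^2=F(x^*)$ and let $D$ be the diameter of the data.

Sturm (2003) proves the rate $O(\sigma^2/k)$ for random order, and Brunel and Serres (2024) give concentration bounds. Holbrook (2012) shows that the cyclic order converges for positive definite matrices. Lim and Pálfia (2014) extend this "no dice" theorem to all Hadamard spaces, with rate $O(D^2/K)$ after $K$ passes. Bačák (2014) treats both orders as proximal splitting methods.

The familiar lower bound comes from the approximate Carathéodory problem (see Mirrokni et al., 2017). In $k$ steps one can combine at most $k+1$ data points, which forces error $\Omega(\sigma^2/k)$ for $n\gg k$ orthonormal vectors. This says nothing once $k\ge n$. The Riemannian lower bounds of Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) hide the objective behind an oracle, so they do not apply to the mean of given points. To our knowledge, no lower bound on the rate was known for fixed $n$.

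Convex hulls in nonpositively curved complexes are studied by Lin et al. (2017) and Lubiw et al. (2020). Lytchak and Petrunin (2022) show that hulls of three points fail to be closed in generic Riemannian manifolds of dimension at least three. Bërdëllima (2021) gives a condition under which the mean is constructible in finitely many geodesic steps.

Our method comes from finite-sum optimization. Cha et al. (2023, Theorem 4.1) prove a lower bound for SGD under every permutation and every weighted average of end-of-epoch iterates. They combine two mirrored copies of an asymmetric quadratic of the kind used by Rajput et al. (2020). The choice of component cancels in the sum of the two coordinates, while the asymmetry pushes this sum upward. The iterates thus stay in a half-plane that excludes the optimum, and so do their averages. In (1) the functions cannot be chosen, so we build this drift into the space.

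**Table 1.** Squared error after $k$ rounds or $K$ cyclic passes. Upper bounds for randomized methods hold in expectation.

| Space | Algorithm | Reference | Rate | Assumptions |
|---|---|---|---|---|
| Hadamard | Random order | Sturm (2003) | $O(\sigma^2/k)$ | – |
| Hadamard | Any geodesic | **Theorem 3.1** | $\Omega(\sigma^2/k)$ | $n=3$ |
| Hadamard | Cyclic order | Lim and Pálfia (2014) | $O(D^2/K)$ | – |
| Hadamard | Cyclic order | **Corollary 3.3** | $\Omega(D^2/K)$ | $n$ divisible by $3$ |
| Hadamard manifold | Any geodesic | **Theorem 3.5** | $\Omega(\sigma^2/k)$ | $n=3$ |
| Tree space | Any geodesic | **Theorem 3.6** | $\Omega(\sigma^2/k^2)$ | $n=3$ |
| Hadamard | Algorithm 1 | **Proposition 4.2** | $O\big(\frac{(n-m)\sigma^2}{nmk}\big)$ | $2\le m<n$ |
| Hadamard | Any $m$-point | **Theorem 4.1** | $\Omega\big(\frac{(n-m)\sigma^2}{nmk}\big)$ | $2\le m<n$ |

### 1.2 Summary of Our Contributions

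- Theorem 3.1 matches Sturm's bound within a factor of $24$ using three points. The answer to (2) is therefore *no*.
- Corollary 3.3 shows that the rate in the no-dice theorem is sharp. Theorem 3.4 gives one instance that is hard for all $k$, up to logarithms.
- Theorems 3.5 and 3.6 give lower bounds for smooth manifolds and for tree space.
- Theorem 4.1 and Proposition 4.2 determine the optimal rate when means of $m$ points are available, up to a universal constant.

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$. The vectors $e_1,\dots,e_r$ are the standard basis of $\mathbb R^r$, and $\mathbf 1$ is their sum.

### 2.1 Space Class

**Definition 2.1 (Hadamard space).** A complete metric space is a *Hadamard space* if, for all $x,y$ and $t\in[0,1]$, there is a point $x\#_ty$ such that for all $z$,

$$d(z,x\#_ty)^2\le(1-t)\,d(z,x)^2+t\,d(z,y)^2-t(1-t)\,d(x,y)^2. \tag{3}$$

The curve $t\mapsto x\#_ty$ is the unique geodesic from $x$ to $y$. A set is *convex* if it contains the geodesic between any two of its points. We write $\overline{\operatorname{conv}}\,S$ for the smallest closed convex set containing $S$.

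We use the following standard facts (Sturm, 2003). Any four points satisfy

$$d(x\#_ty,\;x'\#_ty')\le(1-t)\,d(x,x')+t\,d(y,y'), \tag{4}$$

$$d(x,y')^2+d(x',y)^2-d(x,y)^2-d(x',y')^2\le 2\,d(x,x')\,d(y,y'). \tag{5}$$

For weights $w_i\ge0$ summing to one, $G=\sum_i w_i\,d(\cdot,y_i)^2$ has a unique minimizer $\bar x$, the *weighted mean*. It lies in $\overline{\operatorname{conv}}\{y_i\}$, and for all $z$,

$$G(z)\ge G(\bar x)+d(z,\bar x)^2. \tag{6}$$

By (6), every lower bound on $d(\hat x,x^*)^2$ also bounds $F(\hat x)-F(x^*)$.

### 2.2 Algorithms

**Definition 2.2 ($m$-point algorithm).** The algorithm initially holds the data points. A *call* takes at most $m$ held points and creates any point of their closed convex hull. A *round* consists of any number of calls on points held before that round. The output is a held point. When $m=2$, we speak of a *geodesic algorithm*.

The choices may be random or adaptive, and may use full knowledge of the space and of $x^*$. After $k$ rounds, the output lies in the set $H_k^m$ defined by

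$$H^m_0=\{y_1,\dots,y_n\},\qquad H^m_{k+1}=\bigcup_{x^1,\dots,x^m\in H^m_k}\overline{\operatorname{conv}}\{x^1,\dots,x^m\}.$$

Geodesic algorithms include inductive means in any order, exact line searches on segments, iterate averaging and pairwise gossip. Larger $m$ also allows exact means of minibatches.

Our lower bounds count rounds, while the upper bounds make one call per round. For general $m$ we use the following method.

> **Algorithm 1: Minibatch inductive mean**
>
> **Input:** data $y_1,\dots,y_n$, batch size $b=m-1$, number of rounds $k$.
>
> Set $x_0=y_1$. For $l=1,\dots,k$:
> 1. Draw an independent uniform subset $B\subset[n]$ of size $b$.
> 2. Let $x_l$ minimize $\big(1-\frac1l\big)\,d(x,x_{l-1})^2+\frac1{lb}\sum_{i\in B}d(x,y_i)^2$.
>
> **Output:** $x_k$.

## 3 Geodesic Algorithms

This section treats $m=2$. We begin with general Hadamard spaces and then turn to manifolds and trees.

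### 3.1 Lower Bound for Three Points

**Theorem 3.1.** *For every $k\ge1$, there are a three-dimensional polyhedral Hadamard space and three distinct points such that the output of every $k$-round geodesic algorithm satisfies*

$$d(\hat x,x^*)^2\ge\frac{\sigma^2}{24k+1}.$$

The data are $(-2,1,1)$, $(1,-2,1)$ and $(1,1,-2)$. Each lies in its own convex cone, and the three cones are glued along the nonnegative orthant. The mean is the origin.

As in Cha et al. (2023), we track the sum of the coordinates. It vanishes at every data point, so it does not distinguish between them. A geodesic that changes cones must pass through the orthant, and the resulting bend can only raise the sum. We then stretch the metric along $\mathbf 1$, so that a small sum means a large distance from the origin.

A fixed invariant set separated from the mean cannot exist here, because decreasing step sizes do converge. We instead use a family of sets that grows by a controlled amount in each round. The proof is in Appendix A.

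The matching upper bound is classical.

**Proposition 3.2 (Sturm, 2003, Theorem 4.7 and its proof).** *Let $Y_0,Y_1,\dots$ be independent uniform draws from the data. Set $x_0=Y_0$ and $x_l=x_{l-1}\#_{1/(l+1)}Y_l$. Then $\mathbb E\,d(x_k,x^*)^2\le\sigma^2/(k+1)$.*

Thus $\Theta(\varepsilon^{-2})$ geodesic calls are necessary and sufficient to locate a three-point mean within $\varepsilon\sigma$. In Euclidean space, two calls give it exactly.

The same instance settles the rate of the cyclic order.

**Corollary 3.3.** *For every $n$ divisible by $3$ and every $K\ge1$, there is a list of $n$ points in a Hadamard space, with $\sigma\ge D/2>0$, that has the following property. Every walk that starts at a data point and makes $K$ cyclic passes, with arbitrary step sizes in $[0,1]$, ends with squared error at least $\sigma^2/(72K+1)$.*

After $k=nK$ calls, the worst-case error of the cyclic inductive mean is therefore $\Theta(nD^2/k)$. Its loss of a factor $n$ against random order is real.

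### 3.2 Lower Bound for a Single Instance

The space in Theorem 3.1 depends on $k$. Removing this dependence costs only logarithmic factors.

**Theorem 3.4.** *There are a Hadamard space and three distinct points such that, for all $k\ge1$, every $k$-round geodesic algorithm satisfies*

$$d(\hat x,x^*)^2\ge\frac{\sigma^2}{50\,k\log_2^2(2k)}.$$

Hence the exponent cannot be improved even with constants that depend on the instance. Corollary 3.3 and Theorem 3.4 are proved in Appendix B.

### 3.3 Extension to Manifolds and Tree Space

The lower bound does not require singular points.

**Theorem 3.5.** *For every $k\ge1$, there are a smooth four-dimensional Hadamard manifold and three distinct points such that every $k$-round geodesic algorithm satisfies $d(\hat x,x^*)^2\ge\sigma^2/(26k)$.*

Without the stretching, our construction fits inside the tree space of Billera et al. (2001).

**Theorem 3.6.** *There are three distinct trees on seven leaves whose Fréchet mean is the star tree, and for which every $k$-round geodesic algorithm satisfies*

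$$d(\hat x,x^*)^2\ge\frac{\sigma^2}{18k^2+1}\qquad\text{for all }k\ge1.$$

No geodesic algorithm in tree space can therefore run in time polynomial in $\log(1/\varepsilon)$. Moreover, $\bigcup_kH^2_k$ is the convex hull of the data. The mean of these three trees lies outside their convex hull but inside its closure, so the hull is not closed. Both theorems are proved in Appendix C.

## 4 Arbitrary $m$-Point Algorithms

We now allow exact solutions of smaller instances of (1). In Euclidean space these can be combined into the exact mean of all $n$ points. In Hadamard spaces this fails even when $m=n-1$.

### 4.1 Lower Bound with Convex Hull Calls

**Theorem 4.1.** *For all $n>m\ge2$ and $k\ge1$, there are a polyhedral Hadamard space of dimension $\min\{n,2m\}$ and a list of $n$ points with $\sigma>0$ such that every $k$-round $m$-point algorithm satisfies*

$$d(\hat x,x^*)^2\ge\frac1{64}\cdot\frac{n-m}{n}\cdot\frac{\sigma^2}{mk}.$$

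The construction uses $r=\min\{n,2m\}$ symmetric cones in place of three. Any call leaves at least $r-m$ cones unused. Each unused cone gives a concave function whose lower bound survives the call. See Appendix A for the proof.

### 4.2 Upper Bound with Weighted Mean Calls

**Proposition 4.2.** *In every Hadamard space, for $n>m\ge2$ and $k\ge1$, Algorithm 1 satisfies*

$$\mathbb E\,d(x_k,x^*)^2\le\frac{4(n-m+1)\,\sigma^2}{n(m-1)(k+1)}\le16\cdot\frac{n-m}{n}\cdot\frac{\sigma^2}{mk}.$$

The proof, in Appendix D, is a replace-one stability argument (Bousquet and Elisseeff, 2002). It adapts the Euclidean analysis of minibatch proximal steps by Wang et al. (2017). Inequality (5) was used for the stability of empirical means by Escande (2024).

Algorithm 1 is thus optimal in $n$, $m$ and $k$ simultaneously.

### 4.3 Discussion of Existing Results

**Comparison with the Carathéodory bound.** The Euclidean bound is about touching enough data points. It vanishes after $n-1$ calls, or after $\lceil\log_2n\rceil$ parallel rounds. Our bounds persist for all $k$, however many calls each round contains.

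**Algorithms outside the model.** Riemannian gradient descent uses exponential and logarithm maps. The cutting-plane method of Goodwin et al. (2025) uses the coordinates of a cubical complex. Both can create points outside $H^m_k$, so our theorems do not restrict them. The theorems show that a faster worst-case rate requires some such additional operation or a smaller class of spaces.

## 5 Conclusion

We determined the optimal rate for assembling a Fréchet mean from geodesics, or from means of fewer points, in Hadamard spaces. Random sampling attains it, and three points already rule out any gain in rate from ordering, step sizes, averaging or parallelism.

Two questions remain. In tree space, the optimal squared error for three points lies between the orders $k^{-2}$ and $k^{-1}$. For manifolds, our examples have no uniform lower curvature bound, and we have not determined the optimal rate under such a bound.

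## A Proofs of Theorems 3.1 and 4.1

### A.1 Construction

Fix an integer $r\ge3$ and a number $\Lambda\ge0$. On $\mathbb R^r$, define

$$s(x)=\sum_{j=1}^rx_j,\qquad\langle x,y\rangle=\sum_{j=1}^rx_jy_j+\Lambda\,s(x)s(y),\qquad\|x\|^2=\langle x,x\rangle.$$

Let $C=\mathbb R^r_{\ge0}$. For $i\in[r]$, set

$$p_i=\mathbf 1-re_i,\qquad K_i=\Big\{x:\ x_j\ge\max\Big\{0,\frac{-x_i}{r-1}\Big\}\ \text{ for all }j\ne i\Big\}.$$

Then $s(p_i)=0$, $\|p_i\|^2=r(r-1)$ and $\sum_ip_i=0$. Each $K_i$ is a closed convex polyhedral cone containing $C$ and $p_i$, and $K_i\cap K_j=C$ for $i\ne j$.

Let $X_{r,\Lambda}=\bigcup_iK_i$. For $x\in K_i$ and $y\in K_j$, define

$$d(x,y)=\begin{cases}\|x-y\|,&i=j,\\[2pt]\min_{z\in C}\big(\|x-z\|+\|z-y\|\big),&i\ne j.\end{cases} \tag{7}$$

The two formulas agree if either point lies in $C$. This is the path metric of the cones $K_i$ glued along $C$. Reshetnyak's theorem states that gluing Hadamard spaces along isometric closed convex subsets yields a Hadamard space (Bridson and Haefliger, 1999, Theorem II.11.1). Applying it $r-1$ times shows that $X_{r,\Lambda}$ is a Hadamard space.

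We always have $d(x,y)\ge\|x-y\|$, with equality if $y\in C$. Hence, whenever the data sum to zero as vectors,

$$F(x)\ge\frac1n\sum_{i=1}^n\|x-y_i\|^2=\|x\|^2+F(0),\qquad\text{so that }x^*=0. \tag{8}$$

Define

$$c(x)=\frac{\max\{0,-x_1,\dots,-x_r\}}{r-1}.$$

For $x\in K_i$, only the coordinate $x_i$ can be negative, and $x_j\ge c(x)$ for all $j\ne i$. Therefore

$$x=a+c(x)\,p_i,\qquad\text{where }a\in C,\quad c(x)\,a_i=0,\quad s(a)=s(x). \tag{9}$$

In particular, $s\ge0$ on $X_{r,\Lambda}$. The sets that trap the algorithm are

$$A_M=\{x\in X_{r,\Lambda}:\ c(x)+M\,s(x)\ge1\},\qquad M\ge0.$$

### A.2 Lower Bounds

We use three lemmas, proved in Appendix A.3.

**Lemma A.1 (One-sided drift).** *If $M\ge\Lambda$ and $j\in[r]$, then $\psi_j(x)=x_j+M\,s(x)$ is continuous and concave along every geodesic of $X_{r,\Lambda}$.*

**Lemma A.2 (One round).** *Let $M\ge\Lambda$ and $m<r$. If $x^1,\dots,x^m\in A_M$, then $\overline{\operatorname{conv}}\{x^1,\dots,x^m\}\subset A_{M+1/(r-m)}$.*

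**Lemma A.3 (Distance to the origin).** *Every $x\in A_M$ satisfies*

$$d(x,0)^2\ge\Big(\frac{M^2}{\Lambda+1/r}+\frac1{r(r-1)}\Big)^{-1}.$$

Suppose that every data point has the form $\lambda p_i$ with $\lambda\ge1$. Since $c(\lambda p_i)=\lambda$, the data lie in $A_\Lambda$. Lemma A.2 and induction give $H^m_k\subset A_{\Lambda+k/(r-m)}$. By Lemma A.3, every $x\in H^m_k$ satisfies

$$d(x,0)^2\ge\Bigg(\frac{\big(\Lambda+\frac k{r-m}\big)^2}{\Lambda+1/r}+\frac1{r(r-1)}\Bigg)^{-1}. \tag{10}$$

*Proof of Theorem 3.1.* Take $r=3$, $m=2$, $\Lambda=k$ and the data $p_1,p_2,p_3$. By (8), $x^*=0$ and $\sigma^2=6$. Then (10) gives

$$d(\hat x,x^*)^2\ge\frac1{4k+1/6}=\frac{\sigma^2}{24k+1}.\qquad\square$$

*Proof of Theorem 4.1.* Take $r=\min\{n,2m\}>m$ and $\Lambda=k/(r-m)$. Write $n=n_1+\dots+n_r$ with each $n_i\in\{\lfloor n/r\rfloor,\lceil n/r\rceil\}$, and put $\lambda_i=\lceil n/r\rceil/n_i\in[1,2]$. The data consist of $n_i$ copies of $\lambda_ip_i$ for each $i$.

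These vectors sum to $\lceil n/r\rceil\sum_ip_i=0$. By (8), $x^*=0$ and $0<\sigma^2\le4r(r-1)$. Now (10) yields

$$\frac{\sigma^2}{d(\hat x,x^*)^2}\le\frac{16r(r-1)k}{r-m}+4\le\frac{16r^2k}{r-m}\le32mk\cdot\frac r{r-m}.$$

The ratio $r/(r-m)$ equals either $n/(n-m)$ or $2$. In both cases it is at most $2n/(n-m)$, which proves the claim. $\square$

### A.3 Lemmas Used in Theorems 3.1 and 4.1

*Proof of Lemma A.1.* We have $\langle x,e_j\rangle=x_j+\Lambda s(x)$ and $\langle x,\mathbf 1\rangle=(1+r\Lambda)s(x)$. Hence $\psi_j(x)=\langle x,q\rangle$ for

$$q=e_j+\frac{M-\Lambda}{1+r\Lambda}\,\mathbf 1\in C.$$

Continuity follows from $d(x,y)\ge\|x-y\|$. For $\tau>0$, the point $\tau q$ lies in $C$, so every $v\in X_{r,\Lambda}$ satisfies

$$d(v,\tau q)^2=\|v\|^2-2\tau\,\psi_j(v)+\tau^2\|q\|^2.$$

Substitute this into (3) with $z=\tau q$. The terms in $\tau^2$ cancel. Dividing by $2\tau$ and letting $\tau\to\infty$ gives

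$$\psi_j(x\#_ty)\ge(1-t)\,\psi_j(x)+t\,\psi_j(y).\qquad\square$$

*Proof of Lemma A.2.* Choose indices $i_1,\dots,i_m$ with $x^l\in K_{i_l}$. Choose $J\subset[r]$ of size $r-m$ containing none of them. For every $j\in J$ and every $l$, we have $x^l_j\ge c(x^l)$, and so $\psi_j(x^l)\ge1$.

By Lemma A.1, the set $\{\psi_j\ge1\}$ is closed and convex. Thus every $z\in\overline{\operatorname{conv}}\{x^1,\dots,x^m\}$ satisfies

$$z_j+M\,s(z)\ge1\qquad\text{for all }j\in J.$$

Write $z=a+c(z)p_i$ as in (9). All coordinates of $p_i$ are at most $1$, so $z_j\le a_j+c(z)$. Also, $\sum_{j\in J}a_j\le s(a)=s(z)$. Averaging over $j\in J$ gives

$$1\le c(z)+\Big(M+\frac1{r-m}\Big)s(z).\qquad\square$$

*Proof of Lemma A.3.* Abbreviate $s=s(x)$ and $c=c(x)$. By (9),

$$\sum_jx_j^2=\sum_ja_j^2+2c\,(s-ra_i)+r(r-1)c^2\ge\frac{s^2}r+r(r-1)c^2,$$

where we used $ca_i=0$ and $cs\ge0$. Hence $d(x,0)^2\ge(\Lambda+1/r)s^2+r(r-1)c^2$. The Cauchy–Schwarz inequality now gives

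$$1\le(Ms+c)^2\le\Big(\frac{M^2}{\Lambda+1/r}+\frac1{r(r-1)}\Big)\,d(x,0)^2.\qquad\square$$

## B Proofs of Corollary 3.3 and Theorem 3.4

*Proof of Corollary 3.3.* Use the instance of Theorem 3.1 with $k=3K$. List $n/3$ copies of $p_1$, then $n/3$ copies of $p_2$, then $n/3$ copies of $p_3$. Each point is at distance $\sigma$ from the mean, so $D\le2\sigma$.

Consecutive moves toward one point stay on a single geodesic and can be replaced by one call. A pass therefore amounts to at most three calls, and the walk ends in $H^2_{3K}$. Theorem 3.1 gives the bound. $\square$

*Proof of Theorem 3.4.* Let $Y$ be the space of sequences $(x^j)_{j\ge0}$ with $x^j\in X_{3,2^j}$ and $\sum_jd(x^j,0)^2<\infty$, under the $\ell_2$ product metric. It is complete. Summing (3) over the factors shows that it is a Hadamard space and that its geodesics are taken factor by factor.

For $i\in[3]$, let $y_i=\big(p_i/(j+1)\big)_{j\ge0}$. Applying (8) in each factor gives $x^*=0$ and $\sigma^2=6\sum_j(j+1)^{-2}=\pi^2<10$.

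Given $k$, consider the factor $j=\lfloor\log_2k\rfloor$. Its parameter $\Lambda=2^j$ satisfies $\Lambda\le k<2\Lambda$, so $(\Lambda+k)^2/\Lambda\le9k/2$. Scalar multiplication by $j+1$ multiplies all distances in this factor by $j+1$ and maps its data to $p_1,p_2,p_3$. By (10),

$$d(\hat x,x^*)^2\ge\frac1{(j+1)^2\,(9k/2+1/6)}\ge\frac1{5k\log_2^2(2k)}\ge\frac{\sigma^2}{50k\log_2^2(2k)}.\qquad\square$$

## C Proofs of Theorems 3.5 and 3.6

### C.1 Lower Bound for Smooth Manifolds

*Proof of Theorem 3.5.* Fix $k$, and let $X=X_{3,k}$ with the norm $\|\cdot\|$ of Appendix A.1. For an integer $N\ge1$, let $\mathcal M_N$ be $\mathbb R^3\times\mathbb R$ with the Riemannian metric

$$\|\mathrm dx\|^2+f_N(x)^2\,\mathrm d\theta^2,\qquad f_N(x)=\frac1N\sum_{j=1}^3e^{-Nx_j}.$$

A warped product of a Euclidean base and a line, with a smooth positive convex warping function, is complete and has nonpositive sectional curvature (Bishop and O'Neill, 1969, Section 7). Thus $\mathcal M_N$ is a Hadamard manifold. Denote its distance by $d_N$. The projection onto $(\mathbb R^3,\|\cdot\|)$ is $1$-Lipschitz.

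For $x\in X$, let $i(x)$ be the least index with $x\in K_{i(x)}$, and put $\iota x=(x,i(x))\in\mathcal M_N$. The data are $\iota p_1,\iota p_2,\iota p_3$. Let $\mathcal B\subset X$ be the closed ball of radius $\sqrt6$ about $0$. It is convex and contains $p_1,p_2,p_3$.

**Step 1: Distances.** We claim that $d_N(\iota x,\iota y)\to d(x,y)$ as $N\to\infty$, uniformly over $x,y\in\mathcal B$. If $i(x)=i(y)$, both distances equal $\|x-y\|$. Suppose that $i(x)\ne i(y)$.

For the upper bound, move from $x$ to a minimizer $z\in C$ of (7), change $\theta$ there, and continue to $y$. Since $f_N\le3/N$ on $C$ and $\theta$ changes by at most $2$,

$$d_N(\iota x,\iota y)\le d(x,y)+6/N\le11.$$

For the lower bound, a shortest curve has length at most $11$ and changes $\theta$ by at least $1$. It therefore contains a point $(v,\theta)$ with $f_N(v)\le11$. Every coordinate of $v$ is at least $-\log(11N)/N$, so $v+\frac{\log(11N)}N\mathbf 1\in C$. Hence

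$$d_N(\iota x,\iota y)\ge\|x-v\|+\|v-y\|\ge d(x,y)-2\|\mathbf 1\|\frac{\log(11N)}N.$$

**Step 2: Geodesics.** Apply (3) in $\mathcal M_N$ to the endpoints $\iota x,\iota y$ and the test point $\iota(x\#_ty)$. By Step 1, the right side converges uniformly to

$$\big[(1-t)t^2+t(1-t)^2-t(1-t)\big]\,d(x,y)^2=0.$$

So there are numbers $\varepsilon_N\to0$ such that

$$d_N\big(\iota(x\#_ty),\ \iota x\#_t\iota y\big)\le\varepsilon_N\qquad\text{for all }x,y\in\mathcal B,\ t\in[0,1].$$

By (4) and induction, every point constructed in $k$ rounds in $\mathcal M_N$ lies within $k\varepsilon_N$ of $\iota x$, for some $x$ constructed in $k$ rounds in $X$.

**Step 3: Means.** Let $F_N$, $x_N^*$ and $\sigma_N^2$ be the objective, mean and variance in $\mathcal M_N$. Projecting to $\mathbb R^3$ as in (8) gives $F_N\ge6$ everywhere. Step 1 gives $F_N(\iota0)\to6$. Hence $\sigma_N^2\to6$, and (6) gives $d_N(\iota0,x_N^*)\to0$.

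Combining the three steps with Theorem 3.1 yields

$$\liminf_{N\to\infty}\ \inf_{\hat x}\ \frac{d_N(\hat x,x_N^*)^2}{\sigma_N^2}\ge\frac1{24k+1}>\frac1{26k},$$

where $\hat x$ ranges over all $k$-round outputs. Any sufficiently large $N$ proves the theorem. $\square$

### C.2 Lower Bound for Tree Space

*Proof of Theorem 3.6.* A *split* is a partition of the leaves into two parts of size at least two. Two splits are *compatible* if a part of one is disjoint from a part of the other. A point of tree space is a nonnegative weighting $w$ of the splits with pairwise compatible support. The metric is the path metric that is Euclidean on each orthant. The star tree is $w=0$.

Use the leaves $1,2,3,1',2',3',\ast$. For $i\in[3]$, let $U_i$ be the split with part $\{i,i'\}$, and let $V_i$ be the split with part $\{i,\ast\}$. Two distinct splits among these six are compatible exactly when their two-element parts are disjoint. The incompatible pairs are therefore $(U_i,V_i)$, and $(V_i,V_j)$ for $i\ne j$.

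Let $Z$ be the set of trees supported on these six splits. Setting all other weights to zero retracts tree space onto $Z$ without lengthening any path. So distances between points of $Z$ can be computed within $Z$.

The coordinates $x_i=w(U_i)-w(V_i)$ identify $Z$ with the set of vectors in $\mathbb R^3$ having at most one negative coordinate, isometrically on each orthant. This set consists of the convex sets $K_i'=\{x:x_j\ge0\text{ for }j\ne i\}$ glued along $C$. Its path metric is given by (7) with $\Lambda=0$ and with $K_i'$ in place of $K_i$.

Since $K_i\subset K_i'$, the space $X_{3,0}$ embeds isometrically in tree space. Its image is complete and geodesic, hence closed and convex. The image therefore contains the mean of $p_1,p_2,p_3$ and every point constructed from them.

By (8), the mean is the star tree and $\sigma^2=6$. Taking $r=3$, $m=2$ and $\Lambda=0$ in (10) gives

$$d(\hat x,x^*)^2\ge\frac1{3k^2+1/6}=\frac{\sigma^2}{18k^2+1}.\qquad\square$$

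## D Proof of Proposition 4.2

*Proof.* Fix a round $l$, put $t=1/l$, and condition on $x_{l-1}$. For a subset $B$ of size $b$, define

$$F_B=\frac1b\sum_{i\in B}d(\cdot,y_i)^2,\qquad G_B=(1-t)\,d(\cdot,x_{l-1})^2+tF_B.$$

Let $x_B$ be the minimizer of $G_B$, and put $V=4\sigma^2(n-b)/(nb)$. We need the following lemma, proved in Appendix D.1.

**Lemma D.1.** *For a uniform subset $B$, we have $\mathbb E\,[F(x_B)-F_B(x_B)]\le tV$.*

Applying (6) to $G_B$ at the point $x^*$ and discarding a nonpositive term gives

$$d(x_B,x^*)^2\le(1-t)\,d(x_{l-1},x^*)^2+t\,[F_B(x^*)-F_B(x_B)].$$

We have $\mathbb E\,F_B(x^*)=F(x^*)$, and (6) applied to $F$ gives $F(x^*)\le F(x_B)-d(x_B,x^*)^2$. Write $\Delta_l=\mathbb E\,d(x_l,x^*)^2$. Taking expectations and using Lemma D.1,

$$(1+t)\,\Delta_l\le(1-t)\,\Delta_{l-1}+t^2V.$$

Multiplying by $l^2$ gives $l(l+1)\Delta_l\le(l-1)l\,\Delta_{l-1}+V$. Summing over $l=1,\dots,k$ yields $\Delta_k\le V/(k+1)$. With $b=m-1$, this is the first inequality of the proposition. The second follows from $n-m+1\le2(n-m)$ and $m-1\ge m/2$. $\square$

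### D.1 Lemma Used in Proposition 4.2

*Proof of Lemma D.1.* Given $B$, draw $i\in B$ and $j\notin B$ uniformly and independently, and set $B'=(B\setminus\{i\})\cup\{j\}$. Define

$$Q=d(x_B,y_j)^2-d(x_B,y_i)^2+d(x_{B'},y_i)^2-d(x_{B'},y_j)^2.$$

The triples $(B,i,j)$ and $(B',j,i)$ have the same distribution. Therefore

$$\mathbb E\,[F(x_B)-F_B(x_B)]=\frac{n-b}n\,\mathbb E\big[d(x_B,y_j)^2-d(x_B,y_i)^2\big]=\frac{n-b}{2n}\,\mathbb E\,Q. \tag{11}$$

Applying (6) to $G_B$ and to $G_{B'}$ and adding the results gives

$$2\,d(x_B,x_{B'})^2\le G_B(x_{B'})-G_B(x_B)+G_{B'}(x_B)-G_{B'}(x_{B'})=\frac tb\,Q.$$

In particular, $Q\ge0$. By (5),

$$Q^2\le4\,d(x_B,x_{B'})^2\,d(y_i,y_j)^2\le\frac{2t}b\,Q\,d(y_i,y_j)^2,$$

so $Q\le\frac{2t}b\,d(y_i,y_j)^2$. Each of $i$ and $j$ is marginally uniform on $[n]$, and hence

$$\mathbb E\,d(y_i,y_j)^2\le2\,\mathbb E\,d(y_i,x^*)^2+2\,\mathbb E\,d(y_j,x^*)^2=4\sigma^2.$$

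Thus $\mathbb E\,Q\le8t\sigma^2/b$. Substituting into (11) proves the lemma. $\square$
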